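# A Short Proof of the $\sqrt{SAT}$ Regret Bound for Policy Optimization in Adversarial MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Tiapkin, Chzhen and Stoltz (2025) proved that their algorithm `APO-MVP` has regret $\widetilde{\mathcal O}(\sqrt{H^7SAT})$ in Markov decision processes [MDPs] with unknown transitions and fully revealed rewards set by an oblivious adversary. Here $S$, $A$, $H$ and $T$ count the states, actions, stages and episodes. We give a short proof of this theorem, for the same algorithm and with a bound that is at most theirs term by term. The hard part of the original proof controls the error caused by estimating the transitions. We treat this error as a second exploration bonus, whose logarithmic factor is random and varies across stages, states and actions. Only the sum of these factors enters the regret, and one exponential moment bounds that sum.

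## 1 Introduction

In an adversarial MDP (Even-Dar et al., 2009), the transitions are fixed while the rewards change arbitrarily between episodes. For unknown transitions, Rosenberg and Mansour (2019) obtained a regret of $\widetilde{\mathcal O}(\sqrt{H^4S^2AT})$, whereas the lower bound is $\Omega(\sqrt{H^3SAT})$ (Domingues et al., 2021). Tiapkin, Chzhen and Stoltz (2025), henceforth [TCS], were the first to remove the extra factor $\sqrt S$.

The obstacle is that the estimated kernels are applied to estimated value functions, and both come from the same trajectories. [TCS] handle this dependence with the profile method of Zhang et al. (2023). They cut the cumulative error into slices indexed by visit numbers and prove a deviation bound for each slice. We keep the count of profiles from that method but apply it to a different statistic, for which no slicing is needed.

**Contributions.** i) We attach to each stage–state–action triplet its largest normalized squared estimation error, and bound the exponential moment of the sum of these errors (Lemma 5). ii) We deduce the main theorem of [TCS] from this lemma, one backward recursion and one bonus summation. The only results used without proof are the Hoeffding–Azuma inequality and the classical regret bounds of the two forecasters named in the theorem. iii) As a by-product, the main term due to kernel estimation decreases by a factor of order $\sqrt{H\log T}$.

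**Notation.** We write $[n]=\{1,\dots,n\}$, $u\wedge v=\min\{u,v\}$ and $u_+=\max\{u,0\}$. The powers of two are $1,2,4,\dots$ The symbol $\widetilde{\mathcal O}$ hides constants and logarithmic factors.

### 1.1 Related work

**Adversarial MDPs.** Several later papers reach the rate $\sqrt{SAT}$ with other algorithms. We quote their bounds with $S$ states per stage.

The closest is by Schlisselberg et al. (2026), who combine profiles with a variance analysis to get an expected regret of $\widetilde{\mathcal O}(\sqrt{H^4SAT}+H^5S^2A)$. Kulkarni et al. (2026), Li and Tsuchiya (2026) and Zhang (2026) handle bandit feedback, the last two with the optimal leading term. Their bounds also have additive terms at least quadratic in $S$.

Levy et al. (2026) obtain $\widetilde{\mathcal O}(H^{9/4}\sqrt{SAT})$ under bandit feedback, with no additive term. This rate is better than the one proved here. Its proof is considerably longer: it requires the stability of log-barrier updates, a control of the drift of trajectory laws, and a bias analysis of self-normalized estimates.

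**Origin of the tools.** Three ingredients of Lemma 5 are due to Zhang et al. (2023): drawing the transitions in advance, enumerating the profiles, and observing that for a fixed profile the value estimates depend only on the current and later stages. Bounding the squared error of an adaptively selected mean by the information in the selection goes back to Russo and Zou (2016); see Shin et al. (2019) for errors normalized by counts.

Lemma 4 merges the optimism argument of Azar et al. (2017) with the value-difference argument of Cai et al. (2020) and Shani et al. (2020), in the black-box form of Jonckheere et al. (2023). To our knowledge, what is new is the statistic $Z$ of Section 4.2 and the resulting reduction of the estimation error to a bonus summation.

## 2 Problem Formulation

Let $\mathcal S$ and $\mathcal A$ be finite sets of $S$ states and $A\ge2$ actions (with one action, the regret is zero). The kernels $P_h:\mathcal S\times\mathcal A\to\Delta(\mathcal S)$, for $h\in[H-1]$, are unknown. The rewards $r_{t,h}:\mathcal S\times\mathcal A\to[0,1]$, for $t\in[T]$ and $h\in[H]$, are fixed before the game.

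In episode $t$, the learner chooses a policy $\pi_t=(\pi_{t,h})_{h\in[H]}$ and starts from $s_{t,1}=s_1$. At stage $h$, it draws $a_{t,h}\sim\pi_{t,h}(\cdot\mid s_{t,h})$ and, if $h<H$, moves to $s_{t,h+1}\sim P_h(\cdot\mid s_{t,h},a_{t,h})$. The functions $r_{t,h}$ are revealed when the episode ends.

Write $P_hf(s,a)=\sum_{s'}P_h(s'\mid s,a)f(s')$ and $\pi_hg(s)=\sum_a\pi_h(a\mid s)g(s,a)$. The values of a policy $\pi$ in episode $t$ are given by
$$
Q^\pi_{t,h}=r_{t,h}+P_hV^\pi_{t,h+1},\qquad V^\pi_{t,h}=\pi_hQ^\pi_{t,h}.
$$
Throughout, values at stage $H+1$ are zero, and so are all terms involving a kernel or a bonus at stage $H$. The regret is
$$
R_T=\max_\pi\sum_{t=1}^T\big(V^\pi_{t,1}(s_1)-V^{\pi_t}_{t,1}(s_1)\big).
$$
We fix a maximizer $\pi^\star$ depending only on the kernels and rewards. Its values $V^\star_{t,h}$ and $Q^\star_{t,h}$ are non-random and lie in $[0,H]$.

**Additional notation.** A *triplet* is an element $x=(h,s,a)$ of $\mathcal X=[H-1]\times\mathcal S\times\mathcal A$. We abbreviate $f_{t,h}(s,a)$ as $f_t(x)$ and set $x_{t,h}=(h,s_{t,h},a_{t,h})$. Let $n_t(x)$ be the number of visits to $x$ in the first $t$ episodes. For a confidence level $\delta\in(0,1)$, put
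$$
D=|\mathcal X|=(H-1)SA,\qquad L=\log_2(2T),\qquad J=2SATHL/\delta .
$$
The set $[T]$ contains at most $L$ powers of two.

## 3 Algorithm and Main Result

We recall the algorithm of [TCS] and then state the bound.

### 3.1 Algorithm `APO-MVP`

**Epoch switching.** Let $N_t(x)$ be the largest power of two not exceeding $n_{t-1}(x)$, with $N_t(x)=0$ if $n_{t-1}(x)=0$. The *epochs* are the maximal intervals of $[T]$ on which the vector $N_t$ is constant. Each coordinate changes at most $L$ times, so there are at most $1+DL\le SAHL$ epochs.

The estimate $\widehat P_{t,h}(\cdot\mid s,a)$ is the empirical distribution of the states reached at the first $N_t(x)$ visits to $x=(h,s,a)$. The bonus is
$$
b_t(x)=H\wedge H\sqrt{2\ln (J)/N_t(x)} .
$$
If $N_t(x)=0$, the estimate is uniform and $b_t(x)=H$. Estimates and bonuses are constant on each epoch.

**Within an epoch.** After episode $t$, the algorithm computes, for $h=H,\dots,1$,
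$$
\widehat Q_{t,h}=r_{t,h}+b_{t,h}+\widehat P_{t,h}\widehat V_{t,h+1},\qquad \widehat V_{t,h}=\pi_{t,h}\widehat Q_{t,h}, \tag{1}
$$
and the advantages $\widehat A_{t,h}(s,a)=\widehat Q_{t,h}(s,a)-\widehat V_{t,h}(s)$. Since $1+(H-1)(H+1)=H^2$, the estimated values lie in $[0,H^2]$ and $|\widehat A_{t,h}|\le H^2$.

Each pair $(h,s)$ runs its own online linear optimization [OLO] strategy, restarted at every epoch. In episode $t$, this strategy outputs $\pi_{t,h}(\cdot\mid s)$ and then receives the reward vector $\widehat A_{t,h}(s,\cdot)$.

**The OLO strategies.** Consider a strategy that outputs $w_i\in\Delta(\mathcal A)$ and receives $g_i\in[-M,M]^{\mathcal A}$ in round $i$. Let $\rho_n(a)=\sum_{i\le n}\big(g_i(a)-\langle w_i,g_i\rangle\big)$.

**Fact 1.** *The following hold for every sequence $(g_i)$ and every $n\ge1$.*

- *Polynomial potential: if $w_i(a)\propto(\rho_{i-1}(a))_+^{2\ln A}$, with $w_i$ uniform when all these weights vanish, then $\max_a\rho_n(a)\le2M\sqrt{2\mathrm e\,n\ln A}$.*
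- *Exponential potential: if $w_i(a)\propto\exp(\eta_i\rho_{i-1}(a))$ with $\eta_i=M^{-1}\sqrt{\ln(A)/i}$, then $\max_a\rho_n(a)\le2M\sqrt{n\ln A}$.*

These are Corollary 2.1 of Cesa-Bianchi and Lugosi (2006), with $p=1+2\ln A$, and Theorem 1 of Chernov (2010), both applied to the losses $(M-g_i)/(2M)\in[0,1]$.

The first strategy does not depend on $M$, so its bound holds with $M=H^2$. The second may be tuned with any deterministic bound $M\le2H^2$ on the advantages it receives. Since $\pi_{t,h}\widehat A_{t,h}=0$, both ensure that for every epoch $\mathcal E$ and all $h,s,a$,
$$
\sum_{t\in\mathcal E}\widehat A_{t,h}(s,a)\le5H^2\sqrt{|\mathcal E|\ln A}. \tag{2}
$$

**Remark 2 (Conventions).** We follow the algorithm as defined and analyzed in the main text of [TCS]. Thus only stages $h<H$ trigger epoch switches, and $M$ bounds the vectors fed to the strategy. Their analysis uses the bound $(H+1)(H-h+1)$, which is covered above. The closed form in their Appendix A displays $H+1$ instead, which does not bound these vectors in general.

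### 3.2 Main Result

**Theorem 3.** *With either potential, `APO-MVP` satisfies, with probability at least $1-3\delta$,*
$$
R_T\le5\sqrt{H^7SATL\ln A}+3(H-1)H^2L\sqrt{SAT}+4\sqrt{H^4SAT\ln J}+2\sqrt{2H^6T\ln(1/\delta)}+H^3SA .
$$
*In particular, on the same event, it satisfies the bound in the main theorem of* [TCS]:
$$
R_T\le\sqrt{H^7SATL}\,\big(2L+16\sqrt{\ln A}\big)+7\sqrt{H^4SAT\ln J}+2\sqrt{2H^6TL\ln(2/\delta)}+2H^3SA .
$$

*Proof.* The first bound follows from the decomposition (3) and Lemmas 4 and 6 below. The second follows term by term, because $L\ge1$ and $3(H-1)\le2H^{3/2}$. ∎

**Comparison to Tiapkin et al. (2025).** Their Appendix E splits the estimation error according to the stage, the local epoch and the rank of the visit in that epoch. For each slice, it fixes the profile and $SA$ stopping times, applies optional skipping on the resulting event, and takes a union bound over these events. The slices are then reassembled by another union bound and two applications of Jensen's inequality. The bonuses are summed separately, with their own martingale argument.

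Here, Lemma 5 and one extra summand in the bonus calculation replace that appendix. A maximum over $t$ takes the place of the stopping times, and no event is conditioned on. The optimism induction and the performance-difference lemma are also merged into one scalar recursion.

## 4 Proof of Theorem 3

We split the regret at the values computed by the algorithm:
$$
R_T=\underbrace{\sum_{t=1}^T\big(V^\star_{t,1}(s_1)-\widehat V_{t,1}(s_1)\big)}_{\mathbf{(I)}}+\underbrace{\sum_{t=1}^T\big(\widehat V_{t,1}(s_1)-V^{\pi_t}_{t,1}(s_1)\big)}_{\mathbf{(II)}} . \tag{3}
$$

**The main idea.** Term (I) requires concentration only along the non-random functions $V^\star_{t,h}$. Term (II) requires it along the random functions $\widehat V_{t,h}$. Enumerating the possible arrays $(N_t)_{t\le T}$ removes the dependence, but adds about $DL^2$ to the logarithm in a confidence bound. This is too much to pay for each of the $D$ triplets. We pay it once for their sum, which amounts to $L^2$ per triplet on average.

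**Two standard tools.** The first is the Hoeffding–Azuma inequality (Cesa-Bianchi and Lugosi, 2006, Lemma A.7). If $X_1,\dots,X_n$ are adapted to a filtration $(\mathcal F_i)$ and lie in a fixed interval of length $c$, then for either sign and all $z\ge0$,
$$
\mathbb P\Big(\pm\sum_{i=1}^n\big(X_i-\mathbb E[X_i\mid\mathcal F_{i-1}]\big)>c\sqrt{nz}\Big)\le \mathrm e^{-2z}. \tag{4}
$$

The second is to draw the transitions in advance. Give each triplet $x=(h,s,a)$ a *list* $\sigma_{x,1},\dots,\sigma_{x,T}$ of states with law $P_h(\cdot\mid s,a)$. All entries are independent of each other and of the learner's randomization. At the $i$-th visit to $x$, the next state is $\sigma_{x,i}$.

Any given sequence of trajectories reads distinct entries, so its probability is the same product of action and transition probabilities as in Section 2. We may therefore work in this model. In it, $\widehat P_{t,h}(\cdot\mid s,a)$ is the empirical distribution of the first $N_t(x)$ entries of the list of $x$.

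### 4.1 Term (I): Optimism and OLO Analysis

**Lemma 4.** *With probability at least $1-\delta$, we have $\mathbf{(I)}\le5\sqrt{H^7SATL\ln A}$.*

*Proof.* Fix $t$, a triplet $x=(h,s,a)$ and a power of two $n\le T$. By (4), with probability at least $1-1/J$,
$$
P_hV^\star_{t,h+1}(s,a)-\frac1n\sum_{i=1}^nV^\star_{t,h+1}(\sigma_{x,i})\le H\sqrt{2\ln(J)/n}.
$$
There are at most $TDL\le\delta J$ choices of $(t,x,n)$. Moreover, $(P_h-\widehat P_{t,h})V^\star_{t,h+1}\le H$ always holds. Hence, with probability at least $1-\delta$,
$$
(P_h-\widehat P_{t,h})V^\star_{t,h+1}\le b_{t,h}\qquad\text{for all }t,h. \tag{5}
$$

Assume (5) and let $U_{t,h}=V^\star_{t,h}-\widehat V_{t,h}$. By (1) and (5), $Q^\star_{t,h}-\widehat Q_{t,h}\le\widehat P_{t,h}U_{t,h+1}$, that is,
$$
Q^\star_{t,h}(s,a)-\widehat V_{t,h}(s)\le\widehat A_{t,h}(s,a)+\widehat P_{t,h}U_{t,h+1}(s,a).
$$
Sum this over an epoch $\mathcal E$, on which $\widehat P_{t,h}$ is constant. Apply (2) and average over $a\sim\pi^\star_h(\cdot\mid s)$. The numbers $u_h=\max_s\sum_{t\in\mathcal E}U_{t,h}(s)$ then satisfy
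$$
u_h\le5H^2\sqrt{|\mathcal E|\ln A}+u_{h+1},\qquad u_{H+1}=0 .
$$
Thus $u_1\le5H^3\sqrt{|\mathcal E|\ln A}$. There are at most $SAHL$ epochs, so $\sum_{\mathcal E}\sqrt{|\mathcal E|}\le\sqrt{SAHLT}$ by the Cauchy–Schwarz inequality. ∎

### 4.2 Estimation Errors: One Exponential Moment

For $x=(h,s,a)\in\mathcal X$, define
$$
\varepsilon_t(x)=(\widehat P_{t,h}-P_h)\widehat V_{t,h+1}(s,a),\qquad
Z_x=\max_{t\in[T]}\frac{N_t(x)\,\varepsilon_t(x)_+^2}{H^4},\qquad Z=\sum_{x\in\mathcal X}Z_x .
$$
We have $|\varepsilon_t(x)|\le H^2$. By the definition of $Z_x$, the error has the same form as the bonus:
$$
b_t(x)+\varepsilon_t(x)\le\frac{H\sqrt{2\ln J}+H^2\sqrt{Z_x}}{\sqrt{N_t(x)}}\qquad\text{whenever }N_t(x)\ge1. \tag{6}
$$

**Lemma 5.** *We have $\mathbb E[\mathrm e^Z]\le(2T)^{DL}$. Consequently, $Z\le DL^2+\ln(1/\delta)$ with probability at least $1-\delta$.*

*Proof.* A *profile* is a non-random array $\nu=(\nu_t(x))_{t\in[T],\,x\in\mathcal X}$ whose entries are zero or powers of two in $[T]$, and such that $0=\nu_1(x)\le\dots\le\nu_T(x)$ for each $x$. It is determined by the numbers $|\{t:\nu_t(x)<n\}|\in[T]$, where $x\in\mathcal X$ and $n\le T$ is a power of two. So there are at most $T^{DL}$ profiles.

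Given a profile $\nu$, evaluate the formulas of Section 3.1 with $\nu$ in place of $N$. That is, take the epochs and bonuses from $\nu$, and estimate the kernel at $x$ from the first $\nu_t(x)$ entries of its list. This calculation involves no trajectory. It defines $\widehat V^\nu_{t,h}$, $\varepsilon^\nu_t$, $Z^\nu_x$ and $Z^\nu$ as functions of the lists alone. The realized array $N$ is a profile, and $Z=Z^\nu$ when $N=\nu$. Therefore, pointwise,
$$
\mathrm e^Z\le\sum_\nu\mathrm e^{Z^\nu}. \tag{7}
$$

Fix $\nu$. The functions $(\widehat V^\nu_{t,h})_{t\in[T]}$ depend only on the lists of stages at least $h$. Indeed, this is trivial at stage $H+1$. If it holds at stage $h+1$, then by (1) the functions $(\widehat Q^\nu_{t,h})_{t}$ depend only on the lists of stages at least $h$. The policies, values and advantages of stage $h$ are computed from these functions, successively in $t$, with non-random restarts.

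Now reveal the lists one at a time, later stages first. Let $\mathcal F_x$ be generated by the lists revealed before that of $x=(h,s,a)$. The functions $\widehat V^\nu_{t,h+1}$ are $\mathcal F_x$-measurable with values in $[0,H^2]$, and the list of $x$ is independent of $\mathcal F_x$. Put $Y_t=\nu_t(x)\,\varepsilon^\nu_t(x)_+^2/H^4$. Applying (4) conditionally to the variables $\widehat V^\nu_{t,h+1}(\sigma_{x,i})$, $i\le\nu_t(x)$, gives $\mathbb P(Y_t>z\mid\mathcal F_x)\le\mathrm e^{-2z}$. (This is trivial if $\nu_t(x)=0$.) Hence
$$
\mathbb E\big[\mathrm e^{Z^\nu_x}\mid\mathcal F_x\big]\le\sum_{t=1}^T\mathbb E\big[\mathrm e^{Y_t}\mid\mathcal F_x\big]\le T\Big(1+\int_0^\infty\mathrm e^{z}\,\mathrm e^{-2z}\,dz\Big)=2T .
$$

For every triplet $y$ revealed before $x$, the variable $Z^\nu_y$ is $\mathcal F_x$-measurable. The tower rule thus gives $\mathbb E[\mathrm e^{Z^\nu}]\le(2T)^D$. By (7) and $2T=2^L$,
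$$
\mathbb E[\mathrm e^Z]\le T^{DL}(2T)^D=(2T)^{DL}.
$$
The second claim follows from Markov's inequality and $\ln(2T)\le L$. ∎

### 4.3 Term (II): Bonus Summation

**Lemma 6.** *With probability at least $1-2\delta$,*
$$
\mathbf{(II)}\le3(H-1)H^2L\sqrt{SAT}+4\sqrt{H^4SAT\ln J}+2\sqrt{2H^6T\ln(1/\delta)}+H^3SA .
$$

*Proof.* By (1), the differences $W_{t,h}=\widehat V_{t,h}-V^{\pi_t}_{t,h}$ satisfy $W_{t,H}=0$ and, for $h<H$,
$$
W_{t,h}=\pi_{t,h}\big(b_{t,h}+\varepsilon_{t,h}+P_hW_{t,h+1}\big).
$$
Since the rewards are non-random, $\pi_t$, $b_t$ and $\varepsilon_t$ are determined by the history $\mathcal H_{t-1}$ of the first $t-1$ episodes. Unrolling the recursion therefore gives
$$
W_{t,1}(s_1)=\mathbb E[G_t\mid\mathcal H_{t-1}],\qquad\text{where}\quad G_t=\sum_{h=1}^{H-1}(b_t+\varepsilon_t)(x_{t,h}).
$$
The variables $G_t$ lie in a fixed interval of length $(H-1)(H+2H^2)\le2H^3$. By (4), with probability at least $1-\delta$,
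$$
\mathbf{(II)}\le\sum_{t=1}^TG_t+\sqrt{2H^6T\ln(1/\delta)} . \tag{8}
$$

Group the terms of $\sum_tG_t$ by triplet. First visits contribute at most $D(H+H^2)\le H^3SA$. At the $k$-th visit to $x$, with $k\ge2$, we have $2N_t(x)>k-1$, hence $N_t(x)\ge k/2$. Use (6) and $\sum_{k\le n}k^{-1/2}\le2\sqrt n$, and then the Cauchy–Schwarz inequality with $\sum_xn_T(x)=(H-1)T$:
$$
\begin{aligned}
\sum_{t=1}^TG_t&\le H^3SA+\sum_{x\in\mathcal X}\sqrt{8n_T(x)}\,\Big(H\sqrt{2\ln J}+H^2\sqrt{Z_x}\Big)\\
&\le H^3SA+4\sqrt{H^4SAT\ln J}+H^2\sqrt{8(H-1)TZ}.
\end{aligned}
$$
By Lemma 5 and $4(H-1)\le H^2$, with probability at least $1-\delta$,
$$
H^2\sqrt{8(H-1)TZ}\le3(H-1)H^2L\sqrt{SAT}+\sqrt{2H^6T\ln(1/\delta)} .
$$
Substituting into (8) proves the lemma, and with it Theorem 3. ∎

## 5 Conclusion and Limitations

The regret of `APO-MVP` can be bounded without a sharp confidence interval for the estimated values at every triplet. It suffices to control the normalized squared errors on average over triplets, and one exponential moment does so. The argument uses the OLO strategies only through (2) and the fact that each is a deterministic function of its own inputs.

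**Limitations.** The proof still enumerates profiles, and it still requires an oblivious adversary and full information. The leading factor remains $\sqrt{H^7}$, although it now comes from term (I) alone. Appendix A shows that the same three lemmas give $\sqrt{H^5}$ after one line of the algorithm is changed.

## Appendix A: A Variant with Smaller Estimated Values

This appendix is not needed for Theorem 3. [TCS] suggest that keeping the estimated values of order $H$, for instance by a contraction as in Cassel and Rosenberg (2024), could give a regret of $\widetilde{\mathcal O}(\sqrt{H^5SAT})$. The proof above confirms this. The resulting rate is still weaker than that of Levy et al. (2026).

**Proposition 7.** *Let $\beta_{t,h}=b_{t,h}/H\in[0,1]$. Replace the first equation of (1) by*
$$
\widehat Q_{t,h}=r_{t,h}+2b_{t,h}+(1-\beta_{t,h})\,\widehat P_{t,h}\widehat V_{t,h+1},
$$
*and take $M=3H$. Then, with probability at least $1-3\delta$,*
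$$
R_T\le\sqrt{H^4SAT}\,\Big(15\sqrt{HL\ln A}+9L+23\sqrt{\ln J}\Big)+5H^2SA .
$$

*Proof.* The difference $\widehat Q_{t,h}-r_{t,h}$ is a convex combination of $2H$ and $\widehat P_{t,h}\widehat V_{t,h+1}$. Backward induction gives $0\le\widehat Q_{t,h}\le3H-h$. Hence (2) holds with $15H$ in place of $5H^2$. Lemma 5 holds with the same proof once $H^4$ is replaced by $(3H)^2$ in the definition of $Z_x$.

*Term (I).* We have $\beta_{t,h}\widehat P_{t,h}V^\star_{t,h+1}\le b_{t,h}$. On the event (5), this gives
$$
Q^\star_{t,h}-\widehat Q_{t,h}\le(1-\beta_{t,h})\widehat P_{t,h}U_{t,h+1}.
$$
As $\beta_{t,h}$ is constant on each epoch, the recursion of Lemma 4 becomes $u_h\le15H\sqrt{|\mathcal E|\ln A}+(u_{h+1})_+$. Therefore $\mathbf{(I)}\le15\sqrt{H^5SATL\ln A}$.

*Term (II).* Since $\widehat V_{t,h+1}\ge0$, we have
$$
W_{t,h}\le\pi_{t,h}\big(2b_{t,h}+\varepsilon_{t,h}+P_hW_{t,h+1}\big),
$$
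where $2b_t+\varepsilon_t\in[-3H,5H]$. The proof of Lemma 6 then gives, with probability at least $1-\delta$,
$$
\mathbf{(II)}\le\sqrt{32H^4T\ln(1/\delta)}+5H^2SA+8\sqrt{H^4SAT\ln J}+3H\sqrt{8HTZ}.
$$
Lemma 5 and the inequality $\ln(1/\delta)\le\ln J$ conclude the proof. ∎
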